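# CALIBRATED INFINITE ORDER KERNELS FOR NONPARAMETRIC REGRESSION AND AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The flat-top Nadaraya–Watson estimator of McMurry and Politis is asymptotically normal with bias $o(h^{\min(p,q)})$ when the design density has $p$ derivatives and the regression function has $q$. We construct an estimator with the same limiting variance and bias $o(h^q)$, for all $q$ at once, when the design density is merely continuous at the point of interest. It needs weaker mixing conditions and extends to the edge of the design. For every local Denjoy–Carleman class $|r^{(k)}|\le M_k$ with $M_k^{1/k}/k\to\infty$, we find the exact minimax variance in the interior and the minimax rate at an edge. The new estimator comes arbitrarily close to the first and attains the second. No Nadaraya–Watson estimator with a fixed kernel attains even the interior rate when the class is quasi-analytic.

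**Key-Words:**

- *nonparametric regression; autoregression; flat-top kernel; minimax efficiency; quasi-analytic class.*

**AMS Subject Classification:**

- 62G08, 62G20.

## 1. INTRODUCTION

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a stretch of a stationary bivariate process, and write $Y_i=r(X_i)+\epsilon_i$, where $r$ is the conditional mean. The pairs may be independent, or they may be consecutive values of a single time series. Given a kernel $K$ and a bandwidth $h$, put $K_h(u)=K(u/h)/h$. The Nadaraya–Watson estimator of $r(x)$ is

$$\hat r(x)=\frac{\sum_{i} Y_iK_h(X_i-x)}{\sum_{i} K_h(X_i-x)} .\tag{1.1}$$

McMurry and Politis [16, Theorems 4.1 and 5.1] take $K$ to be a flat-top kernel. If the design density $f$ has $p$ continuous derivatives near $x$ and $r$ has $q$, they prove for independent and for strongly mixing data that

$$\sqrt{nh}\,\Big(\hat r(x)-r(x)+o\big(h^{\min(p,q)}\big)\Big)\xrightarrow{\mathcal D}N\Big(0,\frac{\sigma^2(x)}{f(x)}\int K^2\Big),\tag{1.2}$$

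where $\sigma^2$ is the conditional variance. The appeal of (1.2) is that one kernel serves for all $p$ and $q$. However, the bias depends on $f$, edges are excluded, and no optimal rate is identified when $r$ is infinitely differentiable.

Each of these points has been studied separately. Local polynomials adapt to the design and to edges (Fan [7]), also under mixing (Masry and Fan [15]), but a fixed degree caps the order of the bias. Hall and Racine [11] select the degree by cross-validation. Series estimators also tolerate rough designs (Belloni *et al.* [3]), but their bias bounds involve a Lebesgue constant, which is unbounded for polynomial bases. Exact efficiency is known for classes defined by global analyticity or by exponential decay of the Fourier transform (Golubev and Levit [9], Lepski and Levit [14]), and for analytic functions on an interval under special designs (Artiles and Levit [1]). Ibragimov [13] and Zhu [20] give related rates.

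In this paper we trim a flat-top kernel to a window and calibrate its weights to the observed design. The results are as follows.

1. The limit (1.2) holds with $\min(p,q)$ replaced by $q$, and with no condition linking $h$ to the mixing coefficients. For every bounded $r$, the bias is at most a fixed multiple of the error of best approximation by polynomials of growing degree. The same is true at an edge, with a one-sided kernel.
2. If $|r^{(k)}|\le M_k$ near $x$ for all $k$, where $M_k^{1/k}/k\to\infty$, then the minimax asymptotic variance under Gaussian errors is
$$\frac{\sigma^2(x)}{\pi f(x)\,n}\ \min_{k\ge1}\,(nM_k^2)^{1/(2k+1)} .$$
Our estimator attains it up to a factor arbitrarily near 1. It also attains the minimax rate at an edge, which is strictly slower.
3. For log-convex $(M_k)$, some fixed kernel makes (1.1) attain the interior rate if and only if the class is not quasi-analytic.

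For a single finite $q$, the rate in the first result is already attained by local polynomials. What is added is that one estimator attains it for every $q$, keeps the variance in (1.2), and remains optimal beyond finite smoothness. To our knowledge, the second and third results are new even for independent data and a locally uniform design. As in [16], the optimal bandwidth depends on the smoothness, and we do not study its selection from the data.

The kernels and the estimator are constructed in Sections 2 and 3. Section 4 treats independent data, Section 5 dependent data, and Section 6 optimality. All proofs are in Section 7.

## 2. TRIMMED INFINITE ORDER KERNELS

We start from the flat-top kernels of Politis and Romano [18].

**Definition 2.1.** Let $\lambda$ be a real, even Schwartz function which equals 1 on $[-c,c]$ for some $c>0$. The associated *interior kernel* and *edge kernel* are

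$$K(z)=\frac1{2\pi}\int_{-\infty}^\infty\lambda(s)e^{-isz}\,ds,\qquad K_+(z)=\frac{1_{[z\ge0]}}2\int_0^\infty s\,\lambda(s)J_0(s\sqrt z)\,ds,$$

where $J_k$ denotes the Bessel function of order $k$.

Both kernels decay faster than any power. In the interior, the Schwartz condition serves only to guarantee this decay, on which [16] also relies. We fix $\rho>0$, let $m$ be a large real number, and treat two cases together.

| Case | Interval $I$ | Kernel $\kappa$ | Rescaled window $\Lambda$ |
|---|---|---|---|
| Interior | $[x-\rho,x+\rho]$ | $K$ | $[-m,m]$ |
| Edge | $[x,x+\rho]$ | $K_+$ | $[0,4m^2]$ |

Let $d=\lfloor cm\rfloor$, and let $\mathcal P_d$ be the space of polynomials of degree at most $d$.

**Definition 2.2.** The *trimmed kernel* is $\kappa_m=(\kappa+P_m)1_\Lambda$, where $P_m$ is the unique element of $\mathcal P_d$ such that $\int\kappa_mQ=Q(0)$ for all $Q\in\mathcal P_d$.

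Although the number of constraints grows with $m$, the correction they require is negligible.

**Lemma 2.1.** *For every $A>0$, $\ \sup_\Lambda|P_m|=O(m^{-A})$ as $m\to\infty$.*

## 3. THE ESTIMATOR AND NOTATION

Put $Z_i=(X_i-x)/h$ and $J=x+h\Lambda$. Divide $\Lambda$ into $L=\lceil(nh)^{1/3}\rceil$ intervals $\Lambda_1,\dots,\Lambda_L$ of equal length, called bins. Let $n_j$ be the number of $Z_i$ in $\Lambda_j$. Let $\bar Y_j$ and $\langle g\rangle_j$ be the averages of $Y_i$ and $g(Z_i)$ over these observations.

Start from the weights $v_j=\int_{\Lambda_j}\kappa_m$. Let $w_1,\dots,w_L$ minimize $\sum_j(w_j-v_j)^2$ subject to

$$\sum_{j=1}^Lw_j\langle Q\rangle_j=Q(0)\qquad\text{for all }Q\in\mathcal P_d .\tag{3.1}$$

The *calibrated flat-top estimator* and its bias term are

$$\tilde r(x)=\sum_{j=1}^Lw_j\bar Y_j,\qquad B_n=\sum_{j=1}^Lw_j\big\langle r(x+h\,\cdot)\big\rangle_j-r(x).$$

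Both are set to 0 if a bin is empty or (3.1) has no solution.

The starting weights are of the type used by Gasser and Müller [8]. The adjustment is calibration in the sense of Deville and Särndal [4], and it is akin to the construction of quadrature rules on scattered points by Mhaskar, Narcowich and Ward [17].

We write $E_d(r;J)=\inf_{Q\in\mathcal P_d}\sup_J|r-Q|$. The symbol $\mathcal N$ denotes a standard normal variable, and $C$ a constant which may change from line to line.

## 4. THE CALIBRATED ESTIMATOR FOR I.I.D. DATA

We study the bias first, since it needs no probabilistic conditions.

**Assumption 1.** As $n\to\infty$, we have $h\to0$, $nh\to\infty$, $m\to\infty$ and $\log m=o(\log nh)$. For large $n$, $J\subset I$.

In the interior, our default choice is

$$m=\min\{\rho/h,\ \log^2(nh)\}.\tag{4.1}$$

If $\rho$ is unknown, $m=\min\{h^{-1/3},\log^2(nh)\}$ satisfies Assumption 1 in both cases. Given $h$, neither choice involves the smoothness of $r$.

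**Lemma 4.1.** *Let Assumption 1 hold and let $r$ be bounded on $I$. For all large $n$, (3.1) is solvable whenever no bin is empty, and*

$$|B_n|\le\Big(2+\int|\kappa|\Big)\,E_d(r;J).\tag{4.2}$$

*Suppose also that $r(u)=P(u)+o(|u-x|^q)$ as $u\to x$ in $I$, for a real $q>0$ and a polynomial $P$ with $P(x)=r(x)$. Then $|B_n|$ is bounded by a nonrandom sequence which is $o(h^q)$.*

The conditions needed for the random part concern only the interval $I$.

**Assumption 2.** On $I$, $X_1$ has a density $f$ which is bounded, bounded away from zero, and continuous at $x$ relative to $I$.

**Assumption 3.** For $u\in I$, $E[\epsilon_1|X_1=u]=0$. The functions $r(u)$ and $E[|\epsilon_1|^\delta\,|X_1=u]$ are bounded on $I$, for some $\delta>2$. The function $\sigma^2(u)=E[\epsilon_1^2|X_1=u]$ is continuous at $x$ relative to $I$, and $\sigma^2(x)>0$.

**Assumption 4.** The pairs $(X_i,Y_i)$ are independent and have a common law.

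The next lemma replaces the random weights by nonrandom ones.

**Lemma 4.2.** *Under Assumptions 1–4,*

$$\tilde r(x)-r(x)-B_n=\frac1{nh}\sum_{i=1}^n\psi_n(Z_i)\epsilon_i+o_p\big((nh)^{-1/2}\big).$$

*Here the $\psi_n$ are nonrandom, vanish off $\Lambda$, satisfy $|\psi_n(z)|\le C(1+|z|)^{-2}$, and converge pointwise to $\kappa/f(x)$.*

**Theorem 4.1.** *Under Assumptions 1–4, in the interior and at an edge,*

$$\sqrt{nh}\,\big(\tilde r(x)-r(x)-B_n\big)\xrightarrow{\mathcal D}N\Big(0,\frac{\sigma^2(x)}{f(x)}\int\kappa^2\Big),\tag{4.3}$$

*where $B_n$ satisfies the bounds of Lemma 4.1.*

**Remark 4.1.** The dependence of (1.1) on $f$ is not an artifact of the proof in [16]. Take $x=0$, $r(u)=u$ and $f(u)=\frac12+\frac14\operatorname{sign}(u)|u|^a$ on $[-1,1]$, where $a>0$ is not an integer. The leading bias term of (1.1) is $\frac12h^{1+a}\int|z|^{1+a}K(z)\,dz$. This integral is a nonzero multiple of $\int_0^\infty(1-\lambda(s))s^{-2-a}ds$, so it does not vanish if $\lambda\le1$. For the same data, $B_n=0$.

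## 5. DEPENDENT DATA AND AUTOREGRESSION

We now drop independence. Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the pairs up to time 0 and events $B$ determined by the pairs from time $j$ on. Autoregression is the case $Y_i=X_{i+1}$.

**Assumption 5.** The sequence $(X_i,Y_i)$ is strictly stationary, and:

(i) for all $j\ge2$ and all Borel sets $A,B\subset I$, of Lebesgue measures $|A|$ and $|B|$,
$$E\big[(1+|\epsilon_1|)(1+|\epsilon_j|)1_A(X_1)1_B(X_j)\big]\le C|A||B|;$$

(ii) $\sum_{j\ge1}j^\gamma\alpha(j)^\gamma<\infty$, where $\gamma=1-2/\delta$.

**Lemma 5.1.** *Under Assumptions 2, 3 and 5, there is a bounded function $\eta$, with $\eta(a)\to0$ as $a\to0$, for which the following holds. If $\psi$ vanishes off $I$, $|\psi|\le1$ and $\int|\psi|\le a$, then:*

**(a)** *$\sum_{i\le n}\psi(X_i)$ and $\sum_{i\le n}\psi(X_i)\epsilon_i$ have variance at most $Cna$;*

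**(b)** *for all real $t$,*
$$\Big|Ee^{it\sum_{k\le n}\psi(X_k)\epsilon_k}-\big(Ee^{it\psi(X_1)\epsilon_1}\big)^n\Big|\le t^2na\,\eta(a).$$

Part (b) takes the place of a blocking argument. It is a form of Lindeberg's method, which was applied to kernel estimators by Bardet *et al.* [2] and El Machkouri [6]. It leads to our main theorem.

**Theorem 5.1.** *Under Assumptions 1–3 and 5, the convergence (4.3) holds in the interior and at an edge, with $B_n$ bounded as in (4.2). In particular, if $r$ has an expansion of order $q$ at $x$ as in Lemma 4.1, then*

$$\sqrt{nh}\,\big(\tilde r(x)-r(x)+o(h^q)\big)\xrightarrow{\mathcal D}N\Big(0,\frac{\sigma^2(x)}{f(x)}\int\kappa^2\Big).$$

*For $h$ proportional to $n^{-1/(2q+1)}$ the term $o(h^q)$ may be omitted, and the rate is $n^{-q/(2q+1)}$.*

**Remark 5.1.** The hypotheses of [16, Theorem 5.1] imply Assumptions 2, 3 and 5 on a small interval centered at $x$. We do not use their differentiability of $f$, or their Assumption 8, which links $h$ to $\alpha$.

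## 6. MINIMAX EFFICIENCY

Given positive numbers $M_0,M_1,\dots$, let $\mathcal C(M)$ be the class of measurable $r$ which are infinitely differentiable on $I$ and satisfy

$$\sup_{\mathbb R}|r|\le M_0,\qquad\sup_I|r^{(k)}|\le M_k\quad(k\ge1).$$

**Assumption 6.** $M_k^{1/k}/k\to\infty$.

Thus the bounds grow faster than those of analytic functions. No regularity of the sequence is required. Define

$$N_n=\min_{k\ge1}\,(nM_k^2)^{1/(2k+1)},\qquad N_n^+=\min_{k\ge1}\,k\,(nM_k^2)^{1/(2k+1)},\qquad V_n=\frac{\sigma^2(x)N_n}{\pi f(x)\,n}.$$

Let $k_n$ and $k_n^+$ attain the two minima. Table 1 gives examples.

**Table 1:** Interior and edge complexities.

| $M_k$ | $N_n$ is asymptotic to | $N_n^+/N_n$ is of order |
|---|---|---|
| $e^{k^2}$ | $\exp(\sqrt{2\log n}-1)$ | $\sqrt{\log n}$ |
| $A^k(k!)^s$, $s>1$ (Gevrey) | $A\,(\log n/(2s))^s$ | $\log n$ |
| $\prod_{j=1}^k j\log(j+1)$ (Denjoy) | $\frac12\log n\,\log\log n$ | $\log n$ |

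Lower bounds are stated in the *Gaussian model*. There the $X_i$ are i.i.d. and satisfy Assumption 2, and the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design. Infima run over all estimators $T$, including those which know $f$, $\sigma$ and $(M_k)$. In statements of uniformity in $r$, the law of the process $(X_i,\epsilon_i)$ is held fixed.

**Theorem 6.1.** *Consider the interior case under Assumptions 2, 3, 5 and 6.*

**(a)** *Let $\xi>c^{-1}\int_0^\infty\lambda^2$ and $h=(\xi N_n)^{-1}\int_0^\infty\lambda^2$, and define $m$ by (4.1). Then, uniformly in $r\in\mathcal C(M)$,*
$$V_n^{-1/2}\big(\tilde r(x)-r(x)\big)\xrightarrow{\mathcal D}N(0,\xi).$$

**(b)** *In the Gaussian model, for every $t>0$,*
$$\lim_{n\to\infty}\ \inf_T\sup_{r\in\mathcal C(M)}P\big[|T-r(x)|>t\sqrt{V_n}\big]=P\big[|\mathcal N|>t\big].$$

If $0\le\lambda\le1$ and $\lambda$ vanishes off $[-1,1]$, as for the kernels in [16, (2.4)], then any $\xi>1/c$ is allowed. So one kernel with $c$ near 1 is nearly efficient for all these classes, while still giving bias $o(h^q)$ for every finite $q$.

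**Theorem 6.2.** *Consider the edge case under Assumptions 2, 3, 5 and 6.*

**(a)** *For $h=c^2/(8N_n^+)$ and $m=k_n^+/c$, the convergence (4.3) holds with $B_n$ omitted, uniformly in $r\in\mathcal C(M)$.*

**(b)** *In the Gaussian model, for every $t>0$,*
$$\liminf_{n\to\infty}\ \inf_T\sup_{r\in\mathcal C(M)}P\bigg[|T-r(x)|>t\sqrt{\frac{\sigma^2N_n^+}{3f(x)\,n}}\bigg]\ge P\big[|\mathcal N|>t\big].$$

*Hence the minimax rate at an edge is $\sqrt{N_n^+/n}$. Moreover, $N_n^+/N_n\to\infty$.*

Here $m$ is tuned to the class, and we do not claim the best constant. Our last result shows that a fixed kernel can be inadequate even when the design is uniform near $x$.

**Theorem 6.3.** *Let $(M_k)$ be log-convex, with $M_k^{1/k}\to\infty$. Consider the interior case of the Gaussian model with $f(u)=(4\rho)^{-1}\min\{1,\rho^2/(u-x)^2\}$. The following are equivalent.*

**(a)** *For some bounded integrable $K$ with $\int K=1$, and some bandwidths with $h\to0$ and $nh\to\infty$, the estimator (1.1) satisfies $\hat r(x)-r(x)=O_p(\sqrt{N_n/n})$ uniformly in $r\in\mathcal C(M)$.*

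**(b)** *$\sum_kM_k/M_{k+1}<\infty$, that is, the class is not quasi-analytic.*

**Remark 6.1.** Condition (b) fails for the last row of Table 1, where $\tilde r$ is nearly efficient. It also fails for the analytic class $M_k=k!$, for which $N_n\sim\frac12\log n$. On that class, (4.2) and inequality (7.2) below show that $B_n$ is exponentially small in $m$. Taking (4.1), with $1/h$ a large multiple of $\log n$, gives $\tilde r$ the rate $\sqrt{\log n/n}$. No fixed kernel gives this rate to (1.1).

## 7. TECHNICAL PROOFS

We use four classical inequalities of polynomial approximation; see [5]. Let $\|\cdot\|$ be the supremum norm on an interval of length $\ell$. For $Q\in\mathcal P_d$, the inequalities of Markov and Nikolskii are

$$\|Q'\|\le\frac{2d^2}{\ell}\|Q\|,\qquad\|Q\|^2\le\frac{(d+1)^2}{\ell}\int Q^2 .\tag{7.1}$$

Let $\mathcal E$ be the solid ellipse whose foci are the ends of the interval and whose minor semi-axis is $(\ell/2)\sinh\tau$, where $\tau>0$. For $Q\in\mathcal P_d$ and $g$ analytic on $\mathcal E$, Bernstein's inequalities are

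$$\sup_{\mathcal E}|Q|\le e^{d\tau}\|Q\|,\qquad E_d(g)\le\frac{2e^{-d\tau}}{e^\tau-1}\sup_{\mathcal E}|g| .\tag{7.2}$$

**Proof of Lemma 2.1:** Suppose that $\kappa_0$ has absolute moments of all orders and that $\int\kappa_0(z)e^{isz}dz=1$ for $|s|\le c$. We claim that for every $A$, as $R\to\infty$,

$$\Big|\int_{-R}^R\kappa_0Q-Q(0)\Big|\le C_AR^{-A}\sup_{[-R,R]}|Q|\qquad\text{whenever }\deg Q\le cR.\tag{7.3}$$

Fix $|s|\le c$ and put $H(z)=\exp\{is(R\arcsin(z/R)-z)\}$. For complex $|z|\le R^{2/3}$, the power series of the arcsine gives $|R\arcsin(z/R)-z|\le|z|^3/R^2\le1$. So the Taylor coefficients of $H$ satisfy $a_0=1$ and $|a_j|\le e^cR^{-2j/3}$. It follows that, for all real $z$,

$$\Big|H(z)1_{[|z|\le R]}-\sum_{j<k}a_jz^j\Big|\le C_k|z|^kR^{-2k/3}.$$

Indeed, for $|z|\le R^{2/3}/2$ we sum the tail of the series. For larger $|z|$ we bound each term separately, using $|H|=1$ on $[-R,R]$.

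Differentiation in $s$ gives $\int\kappa_0(z)e^{isz}z^jdz=0$ for $j\ge1$ and $|s|\le c$. Therefore, uniformly in $|s|\le c$,

$$\int_{-R}^R\kappa_0(z)e^{isR\arcsin(z/R)}dz=1+O(R^{-2k/3}).$$

Now write $Q(R\sin\vartheta)=\sum_{|j|\le cR}q_je^{ij\vartheta}$. Then $|q_j|\le\sup_{[-R,R]}|Q|$ and $\sum q_j=Q(0)$. Taking $s=j/R$ and summing over $j$ proves (7.3), since $k$ is arbitrary.

In the interior we apply (7.3) with $\kappa_0=K$ and $R=m$.

For the edge, let $K_2$ be the inverse Fourier transform on $\mathbb R^2$ of $\lambda(|\cdot|)$. It is a Schwartz function, and polar coordinates give $K_+(|y|^2)=\pi K_2(y)$. The function $\sin(s|y|)/(s|y|)$ is the average of $e^{is(\omega_1y_1+\omega_2y_2)}$ over $\omega$ in the unit sphere of $\mathbb R^3$. Hence

$$\int K_2(y)\frac{\sin(s|y|)}{|y|}\,dy=s\qquad\text{for }|s|\le c.$$

Differentiating gives $\int K_2(y)\cos(s|y|)\,dy=1$ for $|s|\le c$. This says that the even function $\kappa_0(t)=|t|K_+(t^2)$ satisfies the hypothesis of (7.3). We apply (7.3) with $R=2m$ to the polynomial $Q(t^2)$, noting that
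$$\int_0^{4m^2}K_+Q=\int_{-2m}^{2m}\kappa_0(t)Q(t^2)\,dt.$$

In both cases we obtain, for all $Q\in\mathcal P_d$,
$$\Big|\int_\Lambda P_mQ\Big|=\Big|Q(0)-\int_\Lambda\kappa Q\Big|\le C_Am^{-A}\sup_\Lambda|Q|.$$
Take $Q=P_m$ and use the second inequality in (7.1). □

**Proof of Lemma 4.1:** Let $\ell$ be the length of $\Lambda$, let $\Delta=\ell/L$, and take norms on $\Lambda$. By Assumption 1, $L$ eventually exceeds every fixed power of $m$. In particular $\Delta\to0$, and we may assume $L\ge4(d+1)^3$. Suppose no bin is empty.

By (7.1), any $Q\in\mathcal P_d$ satisfies $|Q(z)-\langle Q\rangle_j|\le2d^2\|Q\|/L$ on $\Lambda_j$. This has two consequences. First, the functional

$$\mathcal R(Q):=Q(0)-\sum_jv_j\langle Q\rangle_j=\sum_j\int_{\Lambda_j}\kappa_m\,\big(Q-\langle Q\rangle_j\big)$$

satisfies $|\mathcal R(Q)|\le Cd^2\|Q\|/L$, because $\int|\kappa_m|$ is bounded by Lemma 2.1. Second,

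$$\Big(\frac1L\sum_j\langle Q\rangle_j^2\Big)^{1/2}\ge\Big(\frac1\ell\int_\Lambda Q^2\Big)^{1/2}-\frac{2d^2}L\|Q\|\ge\frac{\|Q\|}{2(d+1)} .$$

Thus $L^{-1}\sum_j\langle P\rangle_j\langle Q\rangle_j$ is an inner product on $\mathcal P_d$. Let $Q_*$ represent $\mathcal R$ in this inner product. The weights $w_j=v_j+\langle Q_*\rangle_j/L$ solve (3.1). They form the minimizing solution, since $w-v$ lies in the span of the constraint vectors. Furthermore,
$$\|Q_*\|^2\le4(d+1)^2\mathcal R(Q_*)\le Cm^4\|Q_*\|/L,$$
and so

$$\max_j|w_j-v_j|\le Cm^4/L^2 .\tag{7.4}$$

Together with Lemma 2.1, this gives

$$\sum_j\Big|w_j-\int_{\Lambda_j}\kappa\Big|\le C_Am^{-A}\qquad\text{for every }A.\tag{7.5}$$

By (3.1), subtracting an element of $\mathcal P_d$ from $r$ leaves $B_n$ unchanged. Hence $|B_n|\le(1+\sum_j|w_j|)E_d(r;J)$, and (4.2) follows from (7.5).

For the last assertion, write $|r(u)-P(u)|\le|u-x|^q\omega(|u-x|)$ on $I$, where $\omega$ is bounded and nondecreasing and $\omega(0+)=0$. Once $d\ge\deg P$ and $\Delta\le1$, subtracting $P$ and using (7.5) gives

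$$h^{-q}|B_n|\le\int|\kappa(z)|\,(1+|z|)^q\,\omega\big(h(1+|z|)\big)\,dz+C_A\,\ell^qm^{-A}.$$

The integral tends to 0 by dominated convergence. So does the last term when $A>2q$. □

**Proof of Lemma 4.2:** Let $\nu=nh$ and $\mu_j=En_j$, and let $S_j$ be the sum of the errors in bin $j$. Our assumptions give

$$\mu_j\ge\nu\Delta/C,\qquad\operatorname{var}[n_j]\le C\nu\Delta,\qquad ES_j^2\le C\nu\Delta .\tag{7.6}$$

Independence is used nowhere else in this proof.

Let $G$ be the event that $n_j\ge\mu_j/2$ for all $j$. Since $\Delta\ge1/L$, Chebyshev's inequality gives $P(G^c)\le CL^2/\nu\to0$. On $G$ we have $\tilde r(x)-r(x)-B_n=\sum_jw_jS_j/n_j$, and

$$\Big|\frac{w_j}{n_j}-\frac{v_j}{\mu_j}\Big|\le\frac{2|w_j-v_j|}{\mu_j}+\frac{2|v_j|\,|n_j-\mu_j|}{\mu_j^2}.$$

By (7.4), (7.6) and the Cauchy–Schwarz inequality,

$$E\bigg[1_G\Big|\sum_j\Big(\frac{w_j}{n_j}-\frac{v_j}{\mu_j}\Big)S_j\Big|\bigg]\le\frac{Cm^4}{L\sqrt{\nu\Delta}}+\frac{C}{\nu\Delta}\le\frac{Cm^4}{\sqrt{L\nu}}+\frac{CL}{\nu}=o(\nu^{-1/2}).$$

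Finally, $\sum_jv_jS_j/\mu_j=\nu^{-1}\sum_i\psi_n(Z_i)\epsilon_i$, where

$$\psi_n(z)=\int_{\Lambda_j}\kappa_m(y)\,dy\Big/\int_{\Lambda_j}f(x+hy)\,dy\qquad\text{for }z\in\Lambda_j .$$

The stated properties of $\psi_n$ follow from Lemma 2.1, Assumption 2, the continuity and decay of $\kappa$ on $\Lambda$, and $\Delta\to0$. □

**Proof of Theorem 4.1:** The variables $\nu^{-1/2}\psi_n(Z_i)\epsilon_i$ are independent and centered. By dominated convergence, the sum of their variances satisfies

$$\int\psi_n^2(z)\,\sigma^2(x+hz)f(x+hz)\,dz\to\frac{\sigma^2(x)}{f(x)}\int\kappa^2 .$$

The sum of their absolute moments of order $\delta$ is $O(\nu^{1-\delta/2})$, which tends to 0. Liapunov's theorem and Lemma 4.2 give (4.3). □

**Proof of Lemma 5.1:** Let $W_i=|\psi(X_i)|(1+|\epsilon_i|)$. Then $EW_i\le Ca$, $EW_i^\delta\le Ca$, and $EW_iW_{i+j}\le Ca^2$ for $j\ge1$. Suppose that $U$ depends on the data up to time $i$, that $V$ depends on the pair at time $i+j$, and that $|U|\le W_i$ and $|V|\le W_{i+j}$.

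For real variables, Davydov's inequality [10] states that $|\operatorname{cov}[U,V]|\le8\alpha(j)^\gamma\|U\|_\delta\|V\|_\delta$. Applying it to real and imaginary parts, with $\operatorname{cov}[U,V]=EUV-EU\,EV$, we get

$$|\operatorname{cov}[U,V]|\le C\min\{a^2,\ a^{1-\gamma}\alpha(j)^\gamma\}.\tag{7.7}$$

Define $a\,\eta(a)$ to be the sum of the right side over $j\ge1$. Splitting the sum at $j=y/a$ shows that, for any $y>0$,

$$\eta(a)\le Cy+Cy^{-\gamma}\sum_{j>y/a}j^\gamma\alpha(j)^\gamma .$$

So $\eta$ is bounded, and letting $a\to0$ and then $y\to0$ shows that $\eta(a)\to0$. Part (a) follows by summing covariances.

For (b), put $\zeta_k=e^{it\psi(X_k)\epsilon_k}$ and $\phi_k=E[\zeta_1\cdots\zeta_k]$. Telescoping the product gives

$$\phi_k-\phi_{k-1}\phi_1=\sum_{l<k}\operatorname{cov}\big[\zeta_1\cdots\zeta_{l-1}(\zeta_l-1),\ \zeta_k-1\big].$$

Since $|\zeta_l-1|\le|t|W_l$, (7.7) bounds the modulus of this sum by $t^2a\,\eta(a)$. As $|\phi_1|\le1$, induction yields $|\phi_n-\phi_1^n|\le t^2na\,\eta(a)$. □

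**Proof of Theorem 5.1:** Lemma 5.1(a), applied to the indicator of a bin with $a=h\Delta$, gives (7.6). So Lemma 4.2 remains valid.

Next apply Lemma 5.1(b) to a fixed multiple of $\psi_n((\cdot-x)/h)$, with $a=Ch$ and $t$ of order $(nh)^{-1/2}$. At each fixed argument, the characteristic function of $\nu^{-1/2}\sum_i\psi_n(Z_i)\epsilon_i$ differs by $O(\eta(Ch))=o(1)$ from its value for independent pairs. The proof of Theorem 4.1 identifies the limit. The remaining statements follow from Lemma 4.1. □

**Proof of Theorem 6.1:** We first record some properties of $N_n$. Suppose only that $M_k^{1/k}\to\infty$. Then the minimum is attained and $N_n\to\infty$. Fixing a large $k$ shows that $N_n=n^{o(1)}$, which forces $k_n\to\infty$. By definition,

$$\sqrt{N_n/n}\le M_kN_n^{-k}\quad\text{for all }k\ge1,\quad\text{with equality at }k=k_n.\tag{7.8}$$

Under Assumption 6, $M_k^{2/(2k+1)}/k\to\infty$, and hence also $k_n=o(N_n)$.

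The upper bound needs a Jackson inequality whose constant grows slowly with the order. Sinwel [19] gives a sharper result of this kind, but the following version has a short proof.

**Lemma 7.1.** *Let $0<\beta<1$. If $g\in C^\infty[-1,1]$ and $1\le k\le\beta(1-\beta)D$, then*
$$E_D(g;[-1,1])\le C_\beta\,k\,(\beta^2D)^{-k}\|g^{(k)}\|.$$

**Proof of Lemma 7.1:** Let $a_j(l)$ be the $l$th Fourier coefficient of $g^{(j)}(\cos\vartheta)$. Differentiation in $\vartheta$ gives
$$a_j(l)=\frac{a_{j+1}(l-1)-a_{j+1}(l+1)}{2l}\qquad(l\ne0).$$
Iterate this $k$ times. For $|l|\ge k$, we find that $a_0(l)$ is the average of
$$\pm\,a_k(l+b_k)\prod_{t=0}^{k-1}(l+b_t)^{-1}$$
over the $2^k$ walks $0=b_0,b_1,\dots,b_k$ with steps $\pm1$. The sign depends only on the walk.

Let $\chi$ be 0 on $[-\beta,\beta]$, 1 off $(-1,1)$, and linear in between. Then $\sum_l(1-\chi(l/D))a_0(l)e^{il\vartheta}$ is a polynomial of degree at most $D$ in $\cos\vartheta$. Its difference from $g(\cos\vartheta)$ is an average of convolutions of $\pm e^{-ib_k\vartheta}g^{(k)}(\cos\vartheta)$ with

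$$F(\vartheta)=\sum_l\varphi(l)e^{il\vartheta},\qquad\varphi(y)=\chi(y/D)\prod_{t=0}^{k-1}(y+b_t)^{-1}.$$

On the support of $\varphi$ we have $|y+b_t|\ge\beta|y|\ge\beta^2D$. Hence both $|\varphi(y)|$ and $(D/k)|\varphi'(y)|$ are at most $C_\beta(\beta^2D)^{-k}\min\{1,D/|y|\}$.

Apply the Cauchy–Schwarz inequality and Parseval's identity to $F$ on $|\vartheta|\le1/D$, and to $(1-e^{i\vartheta})F$ elsewhere. This gives

$$\int_{-\pi}^\pi|F|\le C\Big(\frac1D\sum_l\varphi(l)^2\Big)^{1/2}+C\Big(D\sum_l\big(\varphi(l)-\varphi(l-1)\big)^2\Big)^{1/2}\le C_\beta\,k\,(\beta^2D)^{-k},$$

which proves the lemma. □

We now prove part (a). Assumption 1 holds, and on the event $G$ the quantity $\tilde r(x)-r(x)-B_n$ does not involve $r$. Also $\int K^2=\pi^{-1}\int_0^\infty\lambda^2$, so that $\sigma^2(x)\int K^2/(nhf(x))=\xi V_n$. By Theorem 5.1, it suffices to show that

$$\sup_{r\in\mathcal C(M)}E_d(r;J)=o\big(\sqrt{N_n/n}\big).\tag{7.9}$$

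Write $h=\theta c/N_n$, where $\theta<1$ by the choice of $\xi$. Pick $\theta_1$ and $\beta$ with $\theta<\theta_1<\beta^2<1$, and let $D=\lfloor\rho N_n/\theta_1\rfloor$. By Lemma 7.1 with $k=k_n$ and by (7.8), there is $Q\in\mathcal P_D$ with

$$\sup_I|r-Q|\le Ck_n\big(\theta_1/\beta^2+o(1)\big)^{k_n}\sqrt{N_n/n}=o\big(\sqrt{N_n/n}\big),$$

uniformly in $r$. In particular $\sup_I|Q|\le2M_0$ for large $n$.

If $m=\rho/h$, then $d=\lfloor\rho N_n/\theta\rfloor\ge D$, and (7.9) follows.

Otherwise $m=\log^2(nh)\sim\log^2n$. Fix $\tau>0$ so small that $(\theta/\theta_1)\sinh\tau<\tau$. The ellipse of $J$ with minor semi-axis $y=mh\sinh\tau$ lies inside the ellipse of $I$ with the same minor semi-axis. On the latter, (7.2) gives $|Q|\le2M_0e^{Dy/\rho}$. The second inequality in (7.2) then gives

$$E_d(Q;J)\le C\exp\Big\{cm\Big(\frac{\theta}{\theta_1}\sinh\tau-\tau\Big)\Big\}=o(n^{-1/2}).$$

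This proves (7.9), and with it part (a).

The lower bound uses the standard reduction to a one-dimensional Gaussian subproblem. We state it so that it also applies at an edge.

**Lemma 7.2.** *Let $H$ be defined on $\mathbb R$ in the interior case, or on $[0,\infty)$ in the edge case. Suppose that $H$ and all its derivatives are bounded, that $\int H^2=1$, and that $H(0)>0$. Let $N\to\infty$ with $N=n^{o(1)}$, and suppose that for some $\theta<1$,*

$$n^{-1/2}N^{k+1/2}\sup|H^{(k)}|\le\theta^kM_k\qquad\text{for all }k\ge1\text{ and all }n.\tag{7.10}$$

*Then, in the Gaussian model, for every $t>0$,*

$$\liminf_{n\to\infty}\ \inf_T\sup_{r\in\mathcal C(M)}P\bigg[|T-r(x)|>tH(0)\sqrt{\frac{\sigma^2N}{f(x)\,n}}\bigg]\ge P\big[|\mathcal N|>t\big].$$

**Proof of Lemma 7.2:** Let $g_n(u)=\sqrt{N/n}\,H(N(u-x))1_I(u)$, and fix $A>0$. For large $n$, $\tau g_n\in\mathcal C(M)$ for all $|\tau|\le A$. Indeed, (7.10) handles the orders $k\ge1$ with $A\theta^k\le1$. For each of the finitely many remaining orders, $\sup_I|g_n^{(k)}|\to0$.

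The mean of $\sum_ig_n^2(X_i)$ tends to $f(x)$, and its variance is $O(N/n)$. Hence, in probability,
$$s_n^2:=\frac{\sigma^2}{\sum_ig_n^2(X_i)}\to s^2:=\frac{\sigma^2}{f(x)}.$$

Condition on the design, and let $r=\tau g_n$ with $\tau$ uniform on $[-A,A]$. The least squares estimate of $\tau$ is sufficient and has law $N(\tau,s_n^2)$. Integrating over its value $y$, we see that the probability that any estimator falls within $ts$ of $\tau$ is at most

$$\frac1{2A}\int\min\Big\{P\big[|\mathcal N|\le ts/s_n\big],\ P\big[|y+s_n\mathcal N|\le A\big]\Big\}\,dy\le P\big[|\mathcal N|\le ts/s_n\big]+\frac{s_n}A .$$

Here the first bound is used for $|y|\le A$ and the second for $|y|>A$. Truncate the right side at 1 and average over the design. Since $r(x)=\tau H(0)\sqrt{N/n}$, the lemma follows on letting $n\to\infty$ and then $A\to\infty$. □

To prove part (b), take $H(z)=\sin z/(\sqrt\pi\,z)$ and $N=\theta N_n$ with $\theta<1$. All derivatives of $H$ are bounded by 1, so (7.8) implies (7.10). The threshold in Lemma 7.2 is then $t\sqrt{\theta V_n}$. Replacing $t$ by $t/\sqrt\theta$ and letting $\theta\uparrow1$ gives the lower bound. The matching upper bound follows from part (a), because $\lambda$ can be chosen so that $\xi$ is arbitrarily close to 1. □

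**Proof of Theorem 6.2:** As before, $N_n^+=n^{o(1)}$ and $k_n^+\to\infty$. Since $N_n^+\ge k_n^+N_n$, we obtain $N_n^+/N_n\to\infty$ and $k_n^+=n^{o(1)}$.

For (a), write $k=k_n^+$ and $R=N_n^+/k=(nM_k^2)^{1/(2k+1)}$. Then $d=k$, and $J$ has length $4m^2h=k/(2R)$. This tends to 0 by Assumption 6, so Assumption 1 holds. Taylor expansion about the midpoint of $J$ gives

$$E_d(r;J)\le\frac{M_k}{k!}\Big(\frac k{4R}\Big)^k\le\Big(\frac e4\Big)^kM_kR^{-k}=\Big(\frac e4\Big)^k\sqrt{R/n}=o\big((nh)^{-1/2}\big).$$

Part (a) now follows from Theorem 5.1.

For (b), take $H(z)=J_1(2\sqrt z)/\sqrt z$. Then $H(0)=1$ and $\int_0^\infty H^2=2\int_0^\infty J_1^2(t)\,t^{-1}dt=1$. The power series shows that
$$H^{(k)}(z)=(-1)^kz^{-(k+1)/2}J_{k+1}(2\sqrt z).$$
The classical bound $|J_k(t)|\le(t/2)^k/k!$ for $t\ge0$ therefore gives $|H^{(k)}|\le1/(k+1)!$. With $N=N_n^+/3$, the definition of $N_n^+$ shows that the left side of (7.10) is at most

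$$\frac{(k/3)^{k+1/2}}{(k+1)!}\,M_k\le\Big(\frac e3\Big)^kM_k .$$

Lemma 7.2 completes the proof. □

**Proof of Theorem 6.3:** Take $x=0$, and put $u_n=\sqrt{N_n/n}$ and
$$U_n(r)=\frac1n\sum_iK_h(X_i)\big(Y_i-r(0)\big).$$
Since $n^{-1}\sum_iK_h(X_i)\to f(0)$ in probability, the bound in (a) holds if and only if $U_n(r)=O_p(u_n)$ uniformly in $r$.

We have $\operatorname{var}[U_n(r)]\le C/(nh)$ uniformly in $r$. Given the design, $\sqrt{nh}\,U_n(0)$ is centered normal, with a variance which tends in probability to $\sigma^2f(0)\int K^2>0$. Hence the bound in (a) is equivalent to

$$1/h=O(N_n)\qquad\text{and}\qquad\sup_{r\in\mathcal C(M)}|EU_n(r)|=O(u_n).\tag{7.11}$$

Below, the constants $C,C_1,C_2,\dots$ do not depend on $k$.

*(a) implies (b).* Apply (7.11) to $r=M_0\operatorname{sign}(K_h)1_{I^c}$. For $|z|>\rho/h$ and $h\le1$ we have $f(hz)\ge\rho/(4z^2)$. So, by (7.8), for all large $n$ and all $k\ge1$,

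$$\int_{|z|>C_1N_n}|K(z)|\,z^{-2}dz\le Cu_n\le CM_kN_n^{-k}.$$

Since $N_n\uparrow\infty$ and $N_{n+1}\le2N_n$, every $t$ above some $t_0$ lies in one of the intervals $[C_1N_n,2C_1N_n]$. Using the order $k+3$, we obtain

$$\int_{t<|z|\le2t}|z|^k|K(z)|\,dz\le C(2t)^{k+2}M_{k+3}(2C_1/t)^{k+3}\qquad(t\ge t_0).$$

Summing over $t=2^jt_0$, and noting that $\inf_kM_k>0$, gives $\int|z|^k|K|\le C_2^{k+1}M_{k+3}$. The Fourier transform $\lambda$ of $K$ is therefore smooth, with $|\lambda^{(k)}|\le C_2^{k+1}M_{k+3}$.

For each fixed $k\ge1$, a small multiple of $u^k1_I(u)$ lies in $\mathcal C(M)$. By (7.11),
$$\int_{|z|\le\rho/h}z^kK(z)\,dz=O(u_nN_n^k)\to0.$$
Thus $\lambda-1$ vanishes at 0 together with all its derivatives.

The Denjoy–Carleman theorem [12, Section 1.3] states the following. If $(M'_k)$ is log-convex and $\sum M_k'/M'_{k+1}=\infty$, then a smooth function whose $k$th derivative is bounded by $C^{k+1}M_k'$ for all $k$, and whose Taylor series vanishes at one point, vanishes identically. If (b) failed, the choice $M_k'=M_{k+3}$ would give $\lambda\equiv1$. This contradicts the Riemann–Lebesgue lemma.

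*(b) implies (a).* We use the standard cutoff construction in [12, Section 1.3]. Put $a_{-2}=a_{-1}=a$ and $a_j=aM_j/M_{j+1}$ for $j\ge0$, with $a>0$ so small that $\sum a_j<1/4$. Let $\lambda$ be the convolution of $1_{[-3/4,3/4]}$ with the uniform densities on all the intervals $[-a_j,a_j]$.

Then $\lambda=1$ on $[-\frac12,\frac12]$, and its support lies in $(-1,1)$. Placing one derivative on each of $k$ or $k+2$ factors shows that $|\lambda^{(k)}|$ and $|\lambda^{(k+2)}|$ are both at most $C_3^{k+1}M_k$. So the corresponding kernel satisfies

$$|K(z)|\le C_3^{k+1}M_k|z|^{-k-2}.\tag{7.12}$$

For $r\in\mathcal C(M)$, let $g(u)=(r(u)-r(0))\lambda(u/\rho)$. Log-convexity gives $M_jM_{k-j}\le M_0M_k$, so Leibniz's rule gives $\sup|g^{(k)}|\le C_4^{k+1}M_k$.

Let $T_hg=g-K_h*g$, so that $\sup|T_hg|\le Ch\sup|g'|$. The identity
$$1-\lambda(s)=(1-\lambda(s))(1-\lambda(2s))^{k-1}$$
shows that $T_h=T_hT_{2h}^{k-1}$. These operators commute with differentiation, and hence $\sup|T_hg|\le(2Ch)^k\sup|g^{(k)}|$.

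Since $g(0)=0$ and $f$ is constant on $I$,

$$|EU_n(r)|\le f(0)\,|T_hg(0)|+C\int_{|z|>\rho/(2h)}|K|\le C_5^{k+1}h^kM_k ,$$

where the last step also uses (7.12). Taking $h=1/(C_5N_n)$ and $k=k_n$, and using (7.8), we obtain (7.11). □

## REFERENCES

[1] Artiles, L.M. and Levit, B.Y. (2003). Adaptive estimation of analytic functions on an interval, *Mathematical Methods of Statistics*, **12**, 62–94.

[2] Bardet, J.-M.; Doukhan, P.; Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications, *ESAIM: Probability and Statistics*, **12**, 154–172.

[3] Belloni, A.; Chernozhukov, V.; Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results, *Journal of Econometrics*, **186**, 345–366.

[4] Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling, *Journal of the American Statistical Association*, **87**, 376–382.

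[5] DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation*, Springer-Verlag, Berlin.

[6] El Machkouri, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Statistical Inference for Stochastic Processes*, **14**, 73–84.

[7] Fan, J. (1992). Design-adaptive nonparametric regression, *Journal of the American Statistical Association*, **87**, 998–1004.

[8] Gasser, Th. and Müller, H.-G. (1979). Kernel estimation of regression functions. In "Smoothing Techniques for Curve Estimation", Lecture Notes in Mathematics 757, Springer-Verlag, Berlin, 23–68.

[9] Golubev, G.K. and Levit, B.Y. (1996). Asymptotically efficient estimation for analytic distributions, *Mathematical Methods of Statistics*, **5**, 357–368.

[10] Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

[11] Hall, P. and Racine, J.S. (2015). Infinite order cross-validated local polynomial regression, *Journal of Econometrics*, **185**, 510–525.

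[12] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, second edition, Springer-Verlag, Berlin.

[13] Ibragimov, I. (2001). Estimation of analytic functions. In "State of the Art in Probability and Statistics", IMS Lecture Notes–Monograph Series 36, 359–383.

[14] Lepski, O.V. and Levit, B.Y. (1998). Adaptive minimax estimation of infinitely differentiable functions, *Mathematical Methods of Statistics*, **7**, 123–156.

[15] Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes, *Scandinavian Journal of Statistics*, **24**, 165–179.

[16] McMurry, T.L. and Politis, D.N. (2008). Minimally biased nonparametric regression and autoregression, *REVSTAT*, **6**(2), 123–150.

[17] Mhaskar, H.N.; Narcowich, F.J. and Ward, J.D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, *Mathematics of Computation*, **70**, 1113–1130.

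[18] Politis, D.N. and Romano, J.P. (1999). Multivariate density estimation with general flat-top kernels of infinite order, *Journal of Multivariate Analysis*, **68**, 1–25.

[19] Sinwel, H.F. (1981). Uniform approximation of differentiable functions by algebraic polynomials, *Journal of Approximation Theory*, **32**, 1–8.

[20] Zhu, Y. (2021). Phase transitions in nonparametric regressions, arXiv:2112.03626.
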